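# Estimating extinction from the phylogeny of a fractional birth–death process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical birth–death model, general time-dependent speciation and extinction rates cannot be recovered from the dated phylogeny of the living species. We show that they can be recovered in the fractional model, where all lineages run on one unobserved inverse $\nu$-stable clock, $0<\nu<1$. For continuous rates $\lambda>0$, $\mu\ge0$ and sampling probability $\rho$, the law of the branching times, given survival, determines exactly $\nu$, $\rho\lambda$ and $\lambda-\mu$. We then observe one realization started from $n$ species, with exact branching times and known $\nu$ and $\rho$. The rates are bounded and $\beta$-Hölder, $\lambda$ is bounded away from zero, and errors are integrated against the clock. Consistent estimation is possible if and only if $\beta\ge\nu/2$. For $\nu/2<\beta\le\nu$ the minimax risk is $n^{-\beta(2\beta-\nu)/(2\beta+\nu)^2+o(1)}$. A closed-form regression of the logarithms of the inter-branching times attains this exponent, and observing the clock would not improve it.

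## 1 Introduction

The fractional Yule, death and birth–death processes (Orsingher and Polito 2010, 2011; Orsingher et al. 2010) describe populations in which bursts of events alternate with long pauses. Their paths are obtained by running the classical process on the inverse of a stable subordinator (see Meerschaert et al. 2011 for the Poisson case). Cahoy and Polito (2014) estimated the parameters of the pure birth and pure death processes by regressing the log inter-event times on the log population size. They applied the method to the branching times of a salamander phylogeny. Cahoy et al. (2015) treated births and deaths together when both are observed.

A phylogeny of living species, however, records no deaths, and its rates need not be constant. Nee et al. (1994a) showed that a constant extinction rate can still be estimated. For time-dependent rates this fails (Kubo and Iwasa 1995; Louca and Pennell 2020): every classical model lies in an infinite-dimensional *congruence class* of models with the same law of the tree. Identifiability has since been restored by restricting the rates to piecewise constant or polynomial families (Legried and Terhorst 2022, 2023), by adding fossils (Truman et al. 2025), or by adding counts of hidden births (Dieselhorst and Stadler 2026). We show that the fractional model needs neither a parametric family nor additional data.

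Let $D$ be a subordinator with $\mathbb Ee^{-zD_u}=e^{-uz^\nu}$, $0<\nu<1$, and let $L_t=\inf\{u:D_u>t\}$ be the *clock*. We call $u$ operational time and $t$ calendar time. There are $n$ species at time $0$. Given $L$, species independently split at rate $\lambda(t)\,dL_t$ and die at rate $\mu(t)\,dL_t$, where $\lambda$ and $\mu$ are deterministic. Constant rates give the fractional linear birth–death process, and calendar time enters as in Magdziarz et al. (2008). At the present time $t=1$, each living species is sampled independently with probability $\rho\in(0,1]$. We observe only the dated genealogy of the sample.

Fix $B>1$. For $0<\beta\le1$, let $\Theta_\beta$ be the set of pairs of functions on $[0,1]$ with
$$B^{-1}\le\lambda\le B,\qquad 0\le\mu\le B,\qquad |\lambda(t)-\lambda(s)|+|\mu(t)-\mu(s)|\le B|t-s|^\beta .$$
No event occurs while the clock rests, so we measure errors against $dL$. With $\nu$ and $\rho$ known, the minimax risk is
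$$\mathcal R_n(\beta)=\inf_{\hat\lambda,\hat\mu}\ \sup_{\Theta_\beta}\ \mathbb E\int_0^1\big(|\hat\lambda-\lambda|+|\hat\mu-\mu|\big)\,dL .$$
Table 1 compares the classical and fractional models, with
$$\alpha=\frac{\beta(2\beta-\nu)}{(2\beta+\nu)^2}.$$

**Table 1.** What the phylogeny reveals. The last column is proved in this paper.

| | classical ($L_t=t$) | fractional ($0<\nu<1$) |
|---|---|---|
| Determined by the law of a surviving tree | $\rho\lambda(1)$ and $\lambda-\mu-\lambda'/\lambda$ (positive $C^1$ rates) | $\nu$, $\rho\lambda$ and $\lambda-\mu$ (continuous rates, $\lambda>0$) |
| Consistent estimation on $\Theta_\beta$ | impossible for every $\beta$ | possible if and only if $\beta\ge\nu/2$ |
| $\mathcal R_n(\beta)$ | does not tend to $0$ | $n^{-\alpha+o(1)}$ for $\nu/2<\beta\le\nu$ |

Here is the heuristic behind the threshold. At calendar scale $\eta$ the clock runs in about $\eta^{-\nu}$ intervals. In each of them, extinction changes the log branching intensity by a random amount of order $\eta^\nu$, while the variation of $\lambda$ changes it by up to $\eta^\beta$. We construct weights that, like an instrumental variable, are correlated with the first change and uncorrelated with the second. Averaging leaves a relative error of order $\eta^{\beta-\nu/2}$.

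Section 2 describes the reconstructed process and its congruence classes. Section 3 constructs the estimator and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 lists what remains open. The constants $c,C$ may depend on $\nu,\beta,B,\rho$, but not on $n$ or on the rates.

## 2 Properties of the reconstructed fractional birth–death process

We use the following standard facts about the clock (see Bertoin 1999). It is continuous, and
$$\Pr\{L_t>v\}\le e^{zt-vz^\nu}\quad(z>0),\qquad\text{so}\qquad \Pr\{L_t>vt^\nu\}\le e^{1-v}.\tag{2.1}$$
For $0=t_0<t_1<\dots<t_k$,
$$\mathbb E[dL_{t_1}\cdots dL_{t_k}]=\prod_{i=1}^k\frac{(t_i-t_{i-1})^{\nu-1}}{\Gamma(\nu)}\,dt_i .\tag{2.2}$$
Writing $L(I)=\int_IdL$ and summing over the dyadic intervals $I\subset[0,1]$ of length $\delta$, we get
$$\sum_I\mathbb EL(I)^k\le C_k\delta^{(k-1)\nu}.\tag{2.3}$$

Given the clock, the population is a classical birth–death process in operational time. Put $r=\lambda-\mu$ and
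$$R(t)=\int_t^1r\,dL,\qquad W(t)=1+\rho\int_t^1\lambda e^R\,dL,\qquad p(t)=\frac{\rho e^{R(t)}}{W(t)}.\tag{2.4}$$
The following then holds (Kendall 1948; Nee et al. 1994b; Lambert and Stadler 2013). A species alive at $t$ has a sampled descendant with probability $p(t)$. The number $K(t)$ of ancestors of the sample is a pure birth process. It starts from $K(0)\sim\mathrm{Bin}(n,p(0))$, and each lineage splits at rate $\lambda p\,dL=-d\log W$. Moreover,
$$d\log p=(\lambda p-r)\,dL,\qquad p(1)=\rho,\qquad p(0)\ge\rho\, e^{-\int_0^1\mu\,dL}.$$

A linear pure birth process is a mixed Poisson process (Neuts and Resnick 1971). Thus there is a variable $G$, which is $\mathrm{Gamma}(K(0),1)$ given $L$ and $K(0)$, with the following property. Given $L,K(0),G$, the branching times $t_1<t_2<\cdots$ form a Poisson process with intensity $\theta\,dL$, where
$$\theta=\lambda px,\qquad x(t)=G\exp\int_0^t\lambda p\,dL .$$
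With $\kappa=2\lambda p-r$, we obtain
$$\log\theta(t)=\log\lambda(t)+\log(Gp(0))+\int_0^t\kappa\,dL.\tag{2.5}$$
The rates are recovered from $\theta$, $\kappa$ and $x$ by
$$\lambda(t)=\frac{\theta(t)}{\rho\,x(1)}\exp\int_t^1\kappa\,dL,\qquad \mu=\lambda+\kappa-\frac{2\theta}{x}.\tag{2.6}$$

The first theorem shows that only the one-parameter ambiguity familiar from constant rates (Stadler 2009) remains.

**Theorem 2.1.** *Consider two fractional models $(\nu_i,\lambda_i,\mu_i,\rho_i)$, $i=1,2$, with one founder, $0<\nu_i<1$, and continuous rates $\lambda_i>0$, $\mu_i\ge0$. Conditionally on a nonempty sample, their branching times have the same law if and only if*
$$\nu_1=\nu_2,\qquad\rho_1\lambda_1=\rho_2\lambda_2,\qquad\lambda_1-\mu_1=\lambda_2-\mu_2\quad\text{on }[0,1].$$

*Proof.* The three equalities give the same $W$ and the same $p(0)/\rho$, and hence the same conditional law.

Conversely, let $\mathfrak m=d(1/W)$, a random measure on $[0,1]$ of mass less than one. On the event that there are $k$ branching times, these times in random order have law
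$$\mathbb E\big[p(0)W(0)^{-1}\mathfrak m^{\otimes k}\big]\big/\mathbb Ep(0).$$
By the Stone–Weierstrass theorem, these moments determine the law of $\mathfrak m$ weighted by the strictly positive factor $p(0)/(W(0)\mathbb Ep(0))$. The laws of $\mathfrak m$ in the two models therefore have the same null sets.

The support of $\mathfrak m$ is the closed range of $D$ in $[0,1]$. Apply the law of large numbers to the jumps of $D$. Almost surely, $\Gamma(1-\nu)z^\nu$ times the number of gaps of this set in $[0,t]$ longer than $z$ tends to $L_t$ as $z\downarrow0$. Hence $\nu_1=\nu_2$, and $L$ is the same measurable function of $\mathfrak m$ in both models.

In the second model, $W$ is almost surely given by (2.4) with this $L$ and the second set of parameters. The same must then be true almost surely in the first model. By continuity,
$$\rho_1\lambda_1e^{R_1}=\rho_2\lambda_2e^{R_2}\quad\text{on the support of }dL,\ \text{almost surely}.$$
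At the last point of the support, $R_1=R_2=0$. That point has the $\mathrm{Beta}(\nu,1-\nu)$ law, so $\rho_1\lambda_1=\rho_2\lambda_2$ everywhere. It follows that $R_1=R_2$ on the support, and hence on $[0,1]$. Taking expectations gives $\int_t^1(r_1-r_2)(s)s^{\nu-1}ds=0$ for all $t$, so $r_1=r_2$. ∎

This proof uses all paths of the clock, while the data come from one path. For a fixed path, add to $r$ a function with zero $dL$-integral and subtract the resulting change of $R$ from $\log\lambda$. By (2.4), the conditional law of the data is unchanged. For $L_t=t$ this is the classical congruence. Since $L$ is Hölder of every order below $\nu$, it also acts inside $\Theta_\beta$ when $\beta<\nu$. An estimator must therefore use the randomness of the clock.

We next extend the regression of Cahoy and Polito (2014) to varying intensities. The argument is the inner clock representation of stable integrals (Rosiński and Woyczyński 1986; Kallenberg 1992).

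Let $(\theta_u)_{u\ge0}$ be càdlàg, adapted to $D$, and valued in a compact subinterval of $(0,\infty)$. Given $D$, let $u_1<u_2<\cdots$ be a Poisson process with intensity $\theta_u\,du$, and put $u_0=0$. Let $(\mathcal F_u)$ be the usual filtration of $D$ and these points. With Euler's constant $\gamma$, set
$$t_k=D_{u_k},\qquad T_k=t_k-t_{k-1},\qquad y_k=-\nu(\log T_k+\gamma).$$

**Theorem 2.2.** *We have*
$$y_k=\log\theta_k^*+\xi_k,\tag{2.7}$$
*where $\theta_k^*$ lies between the infimum and the supremum of $\theta$ on $[u_{k-1},u_k]$. The variable $\xi_k$ is $\mathcal F_{u_k}$-measurable and independent of $\mathcal F_{u_{k-1}}$. The $\xi_k$ are identically distributed, with mean zero, variance $\pi^2(1/3-\nu^2/6)$ and exponential tails.*

*Proof.* Let $M_k=\int_{(u_{k-1},u_k]}\theta_{u-}^{1/\nu}dD_u$. For $z>0$ the process
$$\exp\Big(-z\int_0^u\theta_{v-}^{1/\nu}dD_v+z^\nu\int_0^u\theta_v\,dv\Big)$$
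is a martingale. Let $\tau(a)$ be the time at which $\int_{u_{k-1}}^\cdot\theta\,dv$ reaches $a$. By optional stopping, the integral of $\theta_{u-}^{1/\nu}dD_u$ over $(u_{k-1},\tau(a)]$ has Laplace transform $e^{-az^\nu}$ given $\mathcal F_{u_{k-1}}$.

Now $u_k=\tau(E)$, with $E$ standard exponential and independent of $D$ and $\mathcal F_{u_{k-1}}$. Hence $\mathbb E[e^{-zM_k}\mid\mathcal F_{u_{k-1}}]=1/(1+z^\nu)$, so $M_k$ is standard Mittag-Leffler. Its logarithm has exponential tails, mean $-\gamma$ and variance $\pi^2(1/(3\nu^2)-1/6)$ (Cahoy et al. 2010). Take $\theta_k^*=(M_k/T_k)^\nu$ and $\xi_k=-\nu(\log M_k+\gamma)$. ∎

The following weights separate the two varying terms of (2.5). For $\eta>0$ let
$$w(v,s)=(v-c_0s^\nu)\mathbf 1\{s\le\eta\},\qquad c_0=\frac{\Gamma(\nu)}{\Gamma(2\nu)},\qquad c_1=\frac1{3\nu}\Big(\frac2{\Gamma(3\nu)}-\frac{\Gamma(\nu)}{\Gamma(2\nu)^2}\Big).$$

**Lemma 2.3.** *For $0<\nu<1$ and every bounded measurable $g$,*
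$$\mathbb E\int_0^\infty w(v,D_v)g(D_v)\,dv=0,\qquad \mathbb E\int_0^\infty w(v,D_v)\,v\,dv=c_1\eta^{3\nu}>0 .$$

*Proof.* Comparing Laplace transforms gives
$$\int_0^\infty v^j\Pr\{D_v\in ds\}\,dv=\frac{j!\,s^{(j+1)\nu-1}}{\Gamma((j+1)\nu)}\,ds,$$
and both identities follow. By the first identity with $g(s)=s^\nu\mathbf 1\{s\le\eta\}$, the second expectation equals $\mathbb E\int w(v,D_v)^2dv$. This is positive because $D_v$ is not constant. ∎

At $\nu=1$ we have $c_1=0$, as the classical congruence requires.

## 3 Parameter estimation

### 3.1 Point estimation

Let $\nu/2<\beta\le\nu$ and $b=\beta/\nu$. For large $n$ put
$$h=n^{-1/(2b+1)},\qquad H=h^{(2b-1)/(2b+1)},\qquad \ell=n^{1/\log\log n},$$
$$m=\lceil nh/\ell^2\rceil,\qquad m^*=\lceil\ell^3nh\rceil,\qquad J=\lceil H/h\rceil,\qquad q=Jm^* .$$
Let $\eta$ be the largest power of $2$ not exceeding $h^{1/\nu}$. The proofs use only $\eta^\nu\asymp h$.

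**Algorithm.**

*Step 1.* Cut the sequence of inter-branching times into *blocks* of $q$ terms, and discard the last incomplete block. Cut each block into $J$ *segments* of $m^*$ terms.

*Step 2.* In a segment, let $k$ be the index of the $m$th term. Let $\bar y$ be the mean of $y_{k-m+1},\dots,y_k$, and put $\bar\theta=e^{\bar y}$. Call the segment *active* if $t_k-t_{k-m}\le\eta$. For an active segment compute
$$U=\sum_{i=1}^{m^*-m-1}a_i\,(y_{k+i+1}-\bar y),\qquad a_i=\frac{w(i/\bar\theta,\ t_{k+i}-t_k)}{c_1\eta^{3\nu}\,\bar\theta}.$$

*Step 3.* For a block $Q$, let $\log\hat\theta_Q$ be the mean of its $y_k$. Let $\hat\kappa_Q$ be the mean of $U$ over its active segments, truncated to $[-2B,2B]$, or $0$ if there are none.

*Step 4.* Let $K_Q$ be the number of lineages at the start of $Q$. On the calendar interval covered by $Q$, following (2.6), set
$$\hat\lambda=\frac{\hat\theta_Q}{\rho K(1)}\exp\sum_{Q'\text{ after }Q}\frac{q\,\hat\kappa_{Q'}}{\hat\theta_{Q'}},\qquad \hat\mu=\hat\lambda+\hat\kappa_Q-2\min\Big(B,\frac{\hat\theta_Q}{K_Q}\Big).$$
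Truncate first $\hat\lambda$ to $[B^{-1},B]$ and then $\hat\mu$ to $[0,B]$. After the last block, set both equal to $1$.

### 3.2 Rate of convergence

With $\omega=h^b=(nh)^{-1/2}$, the tuning gives
$$n^{-\alpha}=H^b=\frac{\omega}{\sqrt{hH}}=\frac1{h\sqrt{nH}},\qquad h\le\omega\le H^b,\qquad \frac{\omega^2}h\le H^b.\tag{3.1}$$

We use a moment version of the notation of Erdős et al. (2013). Write $X\prec z$, or $X=O_\prec(z)$, if $\|X\|_j\le C_{j,\varepsilon}n^\varepsilon z$ for all $j\ge1$ and $\varepsilon>0$. This relation is preserved by sums, products, conditional expectations, and maxima over polynomially many variables. By Burkholder's inequality, a sum of $k$ martingale differences, each $\prec z$, is $\prec z\sqrt k$.

An event is *negligible* if its probability is $O(n^{-j})$ for every $j$. All variables below are $\prec n^C$, so they may be altered on negligible events.

Let $A=\log n/(\log\log n)^2$. Then $e^{CA}\le\ell$ eventually, for every $C$. By (2.1) with $z=\log n$, the event $\{L_1>A\}$ is negligible.

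The true intensity depends on the future of the clock through $p$. We first treat adapted intensities. Extend $\lambda$ and $\mu$ by constants beyond $t=1$. For an operational interval $Q=[u,v]$ put
$$\operatorname{osc}(Q)=\min(D_v-D_u,1)^\beta+(v-u).$$
Call $\theta_u=\text{const}\cdot\lambda(D_u)\exp\int_0^u\kappa_v\,dv$ *admissible* if the constant is deterministic, $\kappa$ is adapted to $D$, and
$$n/\ell\le\theta\le n\ell,\qquad|\kappa|\le2B,\qquad|\kappa_v-\kappa_u|\le C\operatorname{osc}([u,v]).$$
Then $\log\theta$ also satisfies the last bound. We identify a block with the operational interval that it covers.

**Proposition 3.1.** *For an admissible intensity put*
$$\mathcal E=\sum_{Q\subset[0,A]}\Big(|Q|\sup_{u\in Q}|\hat\kappa_Q-\kappa_u|+|Q|\sup_{u\in Q}\Big|\log\frac{\hat\theta_Q}{\theta_u}\Big|+\Big|\frac q{\hat\theta_Q}-|Q|\Big|\Big).$$
*For every $\varepsilon>0$ the event $\{\mathcal E>n^\varepsilon H^b\}$ is negligible, uniformly over admissible intensities.*

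*Proof.* Outside a negligible event, $[0,A]$ contains at most $n\ell^2$ points. It therefore suffices to sum over the first $\lceil n\ell^2/q\rceil\prec1/H$ blocks. By (2.7), the ratios of $\bar\theta$ and $\hat\theta_Q$ to $n$, and their reciprocals, are $\prec1$.

*(i) Oscillations.* Let $Q_1,Q_2,\dots$ be the intervals covered by consecutive groups of $j\le n$ terms. Then $|Q_i|\prec j/n$. The increment of $D$ over $Q_i$ is at most $(\ell/n)^{1/\nu}S_i$, where $S_i$ is the sum of the corresponding $M_k$. The $S_i$ are independent, and
$$\Pr\{S_i>s\}\le2(1-\mathbb Ee^{-S_i/s})\le2js^{-\nu}.\tag{3.2}$$
Since $b\le1$, integration gives $\mathbb E\min((\ell/n)^{1/\nu}S_i,1)^\beta\prec(j/n)^b$. These variables are independent and lie in $[0,1]$, so
$$\sum_{i\le N}\operatorname{osc}(Q_i)\prec1+N(j/n)^b.\tag{3.3}$$
Put $d_k=\log\theta_k^*-\log\theta_{u_{k-1}}$. Taking $j=q$ and $j=1$ gives
$$|Q|\prec H,\qquad\sum_Q\operatorname{osc}(Q)\prec H^{b-1},\qquad\sum_k|d_k|\prec n^{1-b}.\tag{3.4}$$

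*(ii) The last two terms of $\mathcal E$.* By (2.7),
$$\sup_{u\in Q}|\log(\hat\theta_Q/\theta_u)|\le C\operatorname{osc}(Q)+O_\prec(q^{-1/2}).$$
The integral $\int_Q\theta\,du$ is a sum of $q$ standard exponentials, so it equals $q+O_\prec(\sqrt q)$. Each of the two terms is thus at most $O_\prec(H)(\operatorname{osc}(Q)+q^{-1/2})$. By (3.4), their total is $\prec H^b+q^{-1/2}\prec H^b$.

*(iii) One segment.* All bounds in this part are multiplied by the indicator that the segment is active, which is $\mathcal F_{u_k}$-measurable. Put
$$\tilde D_v=D_{u_k+v}-t_k,\qquad v_i=u_{k+i}-u_k,\qquad v^*=\inf\{v:\tilde D_v>\eta\},\qquad\varphi(v)=\log\theta_{u_k+v}-\bar y .$$
The process $\tilde D$ is a copy of $D$ independent of $\mathcal F_{u_k}$. By (2.1), $v^*\prec h$ and $\{v^*>\ell h\}$ is negligible. Since $\theta\le n\ell$, the event $\Omega=\{v^*<v_{m^*-m}\}$ has a negligible complement.

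By (2.7) and activity,
$$\sup_{v<v^*}|\varphi(v)|\prec\eta^\beta+h+m^{-1/2}\prec\omega,\qquad \sup_{v<v^*}|\theta_{u_k+v}/\bar\theta-1|\prec\omega .$$
Also, $\int_0^{v_i}\theta_{u_k+v}dv=i+O_\prec(\sqrt{nh})$ for $i\le m^*$. Hence $i/\bar\theta=v_i+O_\prec(h\omega)$ whenever $v_i<v^*$. Finally, $a_i\prec1/(nh^2)$, and
$$U=\sum_ia_i\varphi(v_i)+\sum_ia_i\xi_{k+i+1}+\sum_ia_id_{k+i+1}.\tag{3.5}$$

We make three replacements in the first sum.

- Replacing $i/\bar\theta$ by $v_i$ inside $w$ costs $O_\prec(nh\cdot h\omega\cdot\omega/(nh^3))$.
- On $\Omega$ the sum now runs over all $v_i<v^*$. Given $D$ and $\mathcal F_{u_k}$, these are Poisson points. By Rosenthal's inequality, replacing the sum by its conditional mean costs $O_\prec(h\omega\sqrt{nh}/(nh^3))$.
- Replacing $\theta/\bar\theta$ by $1$ in the resulting integral costs $O_\prec(h\cdot h\omega\cdot\omega/h^3)$.

Each cost is $O_\prec(\omega^2/h)$. Next, uniformly in $v<v^*$,
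$$\varphi(v)=g(\tilde D_v)+\kappa_{u_k}v+O_\prec(h\omega),\qquad g(s)=\varphi(0)+\log\frac{\lambda(t_k+s)}{\lambda(t_k)}.$$
By (3.1), the first sum in (3.5) therefore equals $V+O_\prec(H^b)$, where
$$V=\frac1{c_1\eta^{3\nu}}\int_0^\infty w(v,\tilde D_v)\big(g(\tilde D_v)+\kappa_{u_k}v\big)\,dv\prec\frac\omega h .$$
The function $g$ is $\mathcal F_{u_k}$-measurable, so Lemma 2.3 gives
$$\mathbb E[V\mid\mathcal F_{u_k}]=\kappa_{u_k}.$$

*(iv) Averaging over a block.* A segment is active whenever its first $m$ variables $M_k$ sum to at most $\eta(n/\ell)^{1/\nu}$. These events are independent, and by (3.2) each fails with probability at most $C/\ell$. Outside a negligible event, every block thus has at least $J/2$ active segments.

The variable $V\mathbf 1_\Omega$ is known at the end of its segment. Its conditional mean differs from $\kappa_{u_k}$ by $O_\prec(n^{-1})$. Burkholder's inequality gives
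$$\frac1J\sum_{\text{active}}(V-\kappa_{u_k})\prec\frac{\omega}{h\sqrt J}\le H^b .$$
Each $a_i$ is $\mathcal F_{u_{k+i}}$-measurable. The second sums in (3.5) therefore consist of at most $q$ martingale differences, and they contribute $O_\prec(\sqrt q/(Jnh^2))=O_\prec(H^b)$. Consequently,
$$\sup_{u\in Q}|\hat\kappa_Q-\kappa_u|\le C\operatorname{osc}(Q)+O_\prec(H^b)+O_\prec\Big(\frac1{nhH}\Big)\sum_{k\in Q}|d_k| .$$
Multiply by $|Q|$ and sum over the blocks. By (3.4), the result is $\prec H^b+n^{-b}/h$. Since $b>1/2$, (3.1) gives $n^{-b}/h\le H^b$. ∎

**Theorem 3.2.** *Let $0<\nu<1$ and $\nu/2<\beta\le\nu$, with $\nu$ and $\rho$ known. For every $\varepsilon>0$, the estimator of Section 3.1 satisfies*
$$\sup_{\Theta_\beta}\ \mathbb E\int_0^1\big(|\hat\lambda-\lambda|+|\hat\mu-\mu|\big)\,dL\le C_\varepsilon\,n^{-\alpha+\varepsilon}.$$

*Proof.* The future of the clock enters the intensity only through the pair $(G,p(0))$. Outside a negligible event, $L_1\le A$ and this pair lies in
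$$\mathcal Z=[n\rho e^{-BA}/2,\,2n]\times[\rho e^{-BA},\,1].$$

Let $\chi$ equal $1$ on $[0,A]$, vanish on $[A+1,\infty)$, and be linear in between. For deterministic $z=(z_1,z_2)\in\mathcal Z$, define $p^z$, $\kappa^z$ and $\theta^z$ by $p^z_0=z_2$ and
$$\frac{d}{du}\log p^z_u=\lambda(D_u)\min(p^z_u,1)-r(D_u),$$
$$\kappa^z_u=\chi(u)\big(2\lambda(D_u)\min(p^z_u,1)-r(D_u)\big),\qquad\theta^z_u=z_1z_2\lambda(D_u)\exp\int_0^u\kappa^z_v\,dv .$$
For large $n$, every $\theta^z$ is admissible. At $z=(G,p(0))$, these are the true $\kappa$ and $\theta$ on $[0,L_1]$. We continue the observed points beyond $L_1$ with this intensity.

By Gronwall's inequality, $\kappa^z$ and $\log\theta^z$ are $\ell$-Lipschitz in $(\log z_1,\log z_2)$. Take a grid of mesh $n^{-4}$ in these coordinates. It has at most $n^9$ points. Given $D$ and $G$, the Poisson processes for the true $z$ and for the nearest grid point can be coupled to agree on $[0,A]$, except with probability $n^{-2}$. When they agree, their values of $\mathcal E$ differ by at most $n^{-2}$.

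The conditional probability of $\{\mathcal E>2n^\varepsilon H^b\}$ is therefore at most
$$n^{-2}+\sum_{z\text{ in the grid}}\Pr\nolimits^z\{\mathcal E>n^\varepsilon H^b\mid D\}.$$
Take expectations and apply Proposition 3.1. In the true model, $\mathcal E\le2n^\varepsilon H^b$ with probability $1-O(n^{-2})$.

Binomial, gamma and Poisson concentration, given the clock, yield two more facts outside a negligible event. First, $\sup_t|K(t)/x(t)-1|\le n^{\varepsilon-1/2}\le n^\varepsilon H$. Second, every block, and also the discarded final stretch, has operational length at most $n^\varepsilon H$.

Compare Step 4 with (2.6). For $u\in Q$, the sum in the exponent of $\hat\lambda$ differs from $\int_u^{L_1}\kappa_v\,dv$ by at most $C(\mathcal E+n^\varepsilon H)$. Moreover, $\log x$ varies by at most $B|Q|$ over $Q$. The truncations then give, at $t=D_u$,
$$|\hat\lambda-\lambda|+|\hat\mu-\mu|\le C\big(|\log(\hat\theta_Q/\theta_u)|+|\hat\kappa_Q-\kappa_u|+\mathcal E+n^\varepsilon H\big).$$
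Integrating in $u$ bounds the loss by $CA(\mathcal E+n^\varepsilon H)\le Cn^{2\varepsilon}H^b$. On the exceptional event the loss is at most $2BL_1$, which contributes $O(n^{-1})$ by the Cauchy–Schwarz inequality. ∎

Lipschitz rates belong to $\Theta_\nu$ for a suitable $B$, provided $\lambda>0$. They are therefore estimated with risk $O(n^{-1/9+\varepsilon})$, for every $\nu<1$.

### 3.3 Some extensions

The order $\nu$ can be estimated by a differenced form of the residual-based estimator of Cahoy and Polito (2014). From the first block compute
$$\hat\sigma^2=\frac1q\sum_{i\le q/2}\Big(\log\frac{T_{2i}}{T_{2i-1}}\Big)^2,\qquad\hat\nu=\Big(\frac{3\hat\sigma^2}{\pi^2}+\frac12\Big)^{-1/2}.$$

**Corollary 3.3.** *Let $\rho$ and the ratio $b=\beta/\nu\in(1/2,1]$ be given. Theorem 3.2 remains true when the algorithm uses $\min(\hat\nu,1-1/n)$ in place of $\nu$.*

*Proof.* It suffices to check Proposition 3.1. By (2.7), and by (3.3) with $j=1$ and $N=q$,
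$$\hat\nu-\nu\prec q^{-1/2}+n^{-b}\prec q^{-1/2}.$$
The numbers $h,H,m,m^*,J,q$ depend only on $n$ and $b$. Outside a negligible event, $\eta$ is one of at most four powers of $2$ in $[h^{1/\nu}/4,\,2h^{1/\nu}]$, and the proposition holds for each of them.

For fixed $\eta$, the substitution changes $y_k$, $\log\bar\theta$ and $\log\hat\theta_Q$ by $O_\prec(q^{-1/2})$. It changes each $a_i$ by $O_\prec(q^{-1/2}/(nh^2))$. Thus $U$ changes by $O_\prec(q^{-1/2}/h)$, which is $O_\prec(H^b)$ by (3.1). ∎

At $\beta=\nu/2$, each scale leaves an error of order one. The errors at widely separated scales turn out to be almost uncorrelated, so they can be averaged as in the Banach–Saks theorem.

**Theorem 3.4.** *Let $0<\nu<1$, with $\nu$ and $\rho$ known. Then $\mathcal R_n(\nu/2)\to0$.*

*Proof.* Call a real function of the rates and the clock *recoverable* if some estimators converge to it in probability, uniformly over $\Theta_{\nu/2}$. By a diagonal argument, a uniform limit in probability of recoverable quantities is recoverable.

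Let $F(t)$ be $\log(\theta(t)/n)$ with $G$ replaced by $np(0)$. Then $|F|\le C(1+L_1)$. The increments of $F$ and $\kappa$ are at most $C(|t-s|^\beta+|L_t-L_s|)$.

Parts (i) and (ii) of Proposition 3.1, and the grid argument, did not use $b>1/2$. Apply them with $b=1/2$, $q=\lceil\sqrt n\rceil$ and $H=n^{-1/2}$. The sums of $q/\hat\theta_Q$ and of $(q/\hat\theta_Q)\log(\hat\theta_Q/n)$ over the blocks before $t$ show that $L_t$ and $\int_0^tF\,dL$ are recoverable.

It suffices to recover $\int_0^t\kappa\,dL$ for each $t<1$. Indeed, we can then estimate the $dL$-averages of $F$ and $\kappa$ over the intervals of a fixed partition on which the clock runs. These averages approximate $F$ and $\kappa$ uniformly as the mesh decreases. Insert them in (2.6), with $K$ for $x$, truncate, and let the mesh decrease slowly. The loss tends to zero in probability, uniformly, and is dominated by $2BL_1$.

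Fix $t<1$. In this proof $h$ is a free parameter, with $\eta=h^{1/\nu}\le1-t$. For a function $\phi$ of operational time put
$$\mathcal T_h\phi(u)=\frac1{c_1h^3}\int_0^\infty w(v,D_{u+v}-D_u)\big(\phi(u+v)-\phi(u)\big)\,dv .$$
Consider
$$X_h=\int_0^{L_t}\mathcal T_h(F\circ D)\,du=\frac1{c_1h^3}\int_0^t\!\int_s^1w(L_{s'}-L_s,\,s'-s)\big(F(s')-F(s)\big)\,dL_{s'}dL_s .$$
Since $dL$ has no atoms, the kernel is continuous $dL\otimes dL$-almost everywhere. Freezing it on small rectangles shows that $X_h$ is recoverable for fixed $h$. By (2.5), $X_h=Y_h(f)+Z_h$, where $Y_h(f)$ is the contribution of $f=\log\lambda$ and $Z_h$ is that of $\int\kappa\,dL$.

*A variance bound.* Let $v^*(u)=\inf\{v:D_{u+v}-D_u>\eta\}$. Suppose that $V(u)$ is centered given $D$ up to time $u$, is determined by $D$ up to time $u+v^*(u)$, and satisfies $|V(u)|\le z(1+v^*(u)/h)^3$. Then, for $s<s'\le1$,
$$\mathbb E\Big(\int_{L_s}^{L_{s'}}V(u)\,du\Big)^2\le Cz^2h.\tag{3.6}$$
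To see this, expand the square. For $u<u'$, only the event $\{v^*(u)>u'-u\}$ contributes. By Hölder's inequality and (2.1), its contribution is at most $Cz^2e^{-(u'-u)/(4h)}e^{-u/4}$.

*The term $Z_h$.* Let $S_h=\mathcal T_h\phi$ for $\phi(u)=u$. The integrand of $Z_h$ is
$$\kappa(D_u)S_h(u)+O\big(h^{1/2}(1+v^*(u)/h)^4\big).$$
By Lemma 2.3, (3.6) applies to $S_h-1$ with $z=C$. Also, $\int_0^{L_1}|S_h|\,du$ is bounded in mean. Freezing $\kappa$ on a fine calendar partition gives $Z_h\to\int_0^t\kappa\,dL$ in probability as $h\to0$, uniformly over the rates.

*The term $Y_h$.* By Lemma 2.3, (3.6) applies to $\mathcal T_h(f\circ D)$ with $z=Ch^{-1/2}$. Hence $\mathbb EY_h(f)^2\le C$.

Let $\Phi=\exp(-\int g\,dD)$, with $g\ge0$ a step function of compact support, and weight the law of $D$ by $\Phi/\mathbb E\Phi$. Given the past, the weighted law of the increments on $[u,u+v]$ has density
$$\exp\Big(-\int_u^{u+v}g\,dD+\int_u^{u+v}g(a)^\nu da\Big).$$
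On $\{D_{u+v}-D_u\le\eta\}$ this is $1+O_g((\eta+v)e^{C_gv})$. The weighted conditional mean of $\mathcal T_h(f\circ D)(u)$ is therefore $O_g(h^{1/2})$. Thus $\sup_f|\mathbb E[Y_h(f)\Phi]|\to0$.

These $\Phi$ span a dense subspace of $L^2(\sigma(D))$. Hence $\sup_f|\mathbb E[Y_h(f)\Psi]|\to0$ uniformly for $\Psi$ in any compact subset of that space. For fixed $h$, the set of all $Y_h(f)$ is relatively compact in $L^2$, by the Arzelà–Ascoli theorem. We can therefore choose $h_1>h_2>\dots\to0$ such that
$$|\mathbb E[Y_{h_i}(f)Y_{h_j}(f)]|\le1/j\qquad\text{for all }i<j\text{ and all }f.$$
The mean of the first $N$ of these variables has second moment at most $C/N$. So $N^{-1}\sum_{j\le N}X_{h_j}\to\int_0^t\kappa\,dL$ uniformly in probability, and the limit is recoverable. ∎

## 4 Optimality of the method

The lower bounds hold even when the estimator is given the clock.

**Theorem 4.1.** *Let $0<\nu<1$, and allow $\hat\mu$ to depend on the phylogeny, on $n,\nu,\rho$, and on $L$.*

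*(a) If $0<\beta<\nu/2$, then $\inf_n\mathcal R_n(\beta)>0$. Moreover, no sequence of estimators satisfies $\int_0^1|\hat\mu-\mu|\,dL\to0$ in probability at every point of $\Theta_\beta$.*

*(b) If $\nu/2<\beta\le\nu$, then for all large $n$*
$$\inf_{\hat\mu}\ \sup_{\Theta_\beta}\ \mathbb E\int_0^1|\hat\mu-\mu|\,dL\ge c\,n^{-\alpha}.$$

*Proof.* We use a variant of Assouad's method (see Tsybakov 2009). The prior is independent of the clock, and we shift it in a direction that depends on the clock.

In case (b), choose powers of $2$ with $\eta\asymp n^{-1/(2\beta+\nu)}$ and $\delta\asymp\eta^{(2\beta-\nu)/(2\beta+\nu)}$. In case (a), take $\eta=0$ and let $\delta$ be a small fixed power of $2$. All intervals below are dyadic, and $\Lambda_I$ is the tent function of height one on $I$.

*The prior.* Let the $\zeta_I$ and $\zeta'_I$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Put
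$$\log\lambda=\sigma\sum_{\eta<|I|\le\delta}|I|^\beta\zeta_I\Lambda_I,\qquad r=\sigma\delta^\beta\sum_{|I|=\delta/2}\zeta'_I\Lambda_I,\qquad\mu=\lambda-r .$$
Since $\beta<1$, both series have $\beta$-Hölder norm at most $C\sigma$ (Ciesielski 1960). Fix $\sigma$ so small that $(\lambda,\mu)\in\Theta_\beta$ and $1/2\le\lambda,\mu\le2$.

Call the law of the coefficients $\Pi$. The square root of their density is Lipschitz, and squared Hellinger distances are subadditive over products. Hence translating $\Pi$ by a vector $v$ moves it by at most $C\|v\|_2$ in total variation.

*Good intervals.* For $|I|=\delta$, with halves $I^-$ and $I^+$, put $a_\pm=\int\Lambda_{I^\pm}dL$ and $a_I=\min(a_-,a_+)$. Define
$$\mathcal C_I=\delta^{2\beta}\Big(\sum_{I'\subset I,\ |I'|>\eta}\frac{L(I')^2}{|I'|^{2\beta}}+n\sum_{I'\subset I,\ |I'|=\eta}L(I')^3\Big),$$
where the second sum is absent in case (a). By (2.3),
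$$\sum_I\mathbb E\,\mathcal C_I\le C\delta^{2\beta}\Big(\sum_{\eta<2^{-j}\le\delta}2^{j(2\beta-\nu)}+n\eta^{2\nu}\Big)\le C\delta^{-\nu}.\tag{4.1}$$
In case (a) this holds because the series converges. In case (b) it follows from the choice of $\eta$ and $\delta$.

By (2.2), $\sum_I\mathbb E[a_-a_+]\ge c\delta^\nu$. Since $a_-a_+\le a_I^{1/2}L(I)^{3/2}$, the Cauchy–Schwarz inequality and (2.3) give $\sum_I\mathbb Ea_I\ge c$.

Call $I$ *good* if $L_1\le C_0$, $\mathcal C_I\le C_0$ and $L(I)\le1/4$. By (2.3), (4.1), and the Markov and Cauchy–Schwarz inequalities,
$$\mathbb E\sum_{I\text{ not good}}L(I)\le\mathbb E[L_1;L_1>C_0]+CC_0^{-1/2}+C\delta^\nu .$$
For $C_0$ large and $\delta$ small we conclude that
$$\mathbb E\sum_{I\text{ good}}a_I\ge c.\tag{4.2}$$

*The shift.* Fix the clock and a good $I$ with $a_I>0$. For a small constant $\tau>0$, change $r$ by
$$\Delta r=\tau\sigma\delta^\beta\,\frac{a_+\Lambda_{I^-}-a_-\Lambda_{I^+}}{a_++a_-}.$$
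Then $\int\Delta r\,dL=0$. Hence $\Delta R$ vanishes outside $I$, and $R(0)$ is unchanged. Subtract from $\log\lambda$ the linear interpolant of $\Delta R$ on the grid of mesh $\eta$. In case (a), subtract $\Delta R$ itself.

The coefficient of $\Lambda_{I'}$ in the tent expansion of $\Delta R$ is at most $\tau\sigma\delta^\beta L(I')$ in absolute value. The whole change is thus a translation of the coefficients by a vector $v$, depending only on the clock, with
$$\|v\|_2^2\le\tau^2(1+\mathcal C_I).$$

The extinction rate changes appreciably. We have $\int|\Delta r|\,dL\ge\tau\sigma\delta^\beta a_I$ and $|\Delta\lambda|\le2\sup|\Delta R|\le2\int|\Delta r|\,dL$. Since $L(I)\le1/4$,
$$\int_I|\Delta\mu|\,dL\ge\tfrac12\tau\sigma\delta^\beta a_I.\tag{4.3}$$

The law of the data changes little. Let $\psi=\log\lambda+R$. By (2.4), that law depends only on $\psi$ and $R(0)$. In case (a), $\Delta\psi=0$, so the law does not change at all.

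In case (b), $|\Delta\psi|\le\tau\sigma\delta^\beta L(I')$ on each $I'\subset I$ of length $\eta$, and $\Delta\psi=0$ outside $I$. Since $L_1\le C_0$, (2.4) gives
$$|\Delta p(0)|\le C\!\int|\Delta\psi|\,dL,\qquad|\Delta\log(\lambda p)|\le|\Delta\psi|+C\!\int|\Delta\psi|\,dL .$$
Also $p(0)\ge c$, and $1-p(0)\ge cL_1$ because a founder may die before it splits. For one founder, the Kullback–Leibler divergence is the sum of a Bernoulli term and a pure birth term. It is at most
$$C\frac{(\Delta p(0))^2}{L_1}+C\int\big(\Delta\log(\lambda p)\big)^2dL\le C\int(\Delta\psi)^2dL .$$
For $n$ founders it is therefore at most $C\tau^2\mathcal C_I$.

*Conclusion.* Using Pinsker's inequality, fix $\tau$ so that the shift moves both the prior and the law of the data by at most $1/2$ in total variation. Let $g(\zeta)$ be the expectation of $\int_I|\hat\mu-\mu|\,dL$ given the clock and the coefficients $\zeta$. Let $\Pi'$ be $\Pi$ translated by $-v$. The two-point inequality and (4.3) give
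$$2\int g\,d\Pi\ge\int\big(g(\zeta)+g(\zeta+v)\big)\,d(\Pi\wedge\Pi')\ge\tfrac18\tau\sigma\delta^\beta a_I .$$
Sum over the good intervals and average over the clock. By (4.2), the Bayes risk is at least $c\delta^\beta$. In case (b), $\delta^\beta\asymp n^{-\alpha}$.

In case (a), neither $\delta$ nor the prior depends on $n$, which proves the first claim. Suppose that some estimators were consistent at every point. After truncation to $[0,B]$, their loss would be at most $BL_1$. Their Bayes risk would then tend to zero by dominated convergence, a contradiction. ∎

Since $\Theta_\beta\subset\Theta_{\nu/2}$ for $\beta\ge\nu/2$, Theorems 3.2, 3.4 and 4.1 give the main result.

**Corollary 4.2.** *Let $0<\nu<1$ and $0<\beta\le1$, with $\nu$ and $\rho$ known. Then $\mathcal R_n(\beta)\to0$ if and only if $\beta\ge\nu/2$. For $\nu/2<\beta\le\nu$,*
$$\mathcal R_n(\beta)=n^{-\beta(2\beta-\nu)/(2\beta+\nu)^2+o(1)} .$$
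*Both statements hold whether or not the clock is observed.*

## 5 Concluding remarks

Under a fractional clock, the congruence classes of the birth–death model shrink to one parameter, which a known sampling probability removes. One large phylogeny then determines the speciation and extinction rates at the times when the clock runs, provided their Hölder exponent is at least $\nu/2$. The estimator keeps the log-regression form proposed by Cahoy and Polito (2014), with the weights of Lemma 2.3 as the new ingredient.

The results depend on a clock that is exactly inverse stable, common to all lineages, and independent of the rates. They also assume exact branching times. The bounds are asymptotic and are not uniform as $\nu\uparrow1$, where $c_1\to0$. We have not tested the estimator numerically, and its tuning is not meant for samples as small as the salamander data.

For $\beta>\nu$ we have only the upper bound $n^{-1/9+o(1)}$, and the optimal exponent is open. So are the subpolynomial factor in Corollary 4.2, the speed of convergence at $\beta=\nu/2$, adaptation to unknown $\beta$, and the effect of dating errors.
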